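\documentclass[12pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\dm}{d_{\mathrm{mat}}}
\newcommand{\de}{d_{\mathrm{eig}}}
\newcommand{\ds}{d_{\mathrm{sv}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
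\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\GUE}{GUE}
\DeclareMathOperator{\LUE}{LUE}

\title{Sharp total variation thresholds for the link between the Laguerre process and Hermitian Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $N$, the normalised $N\times N$ Laguerre process with $M$ degrees of freedom converges weakly, as $M\to\infty$, to a time-changed Hermitian Brownian motion. We determine when this approximation holds in total variation, for complex Gaussian matrices observed at deterministic times $0<t_1<\dots<t_n$. The dimension $N\le M$, the number $n$ and the times may all depend on $M$. Put $L=1+\sum_{k\ge2}(1-t_{k-1}/t_k)$. The necessary and sufficient condition is $M\gg nN^3$ for the matrices, $M\gg nN^2+LN^3$ for their eigenvalues, and $M\gg LN^3$ for the square roots of the eigenvalues. The last result also holds for whole trajectories on $[t_-,t_+]\subset(0,\infty)$, with $L=1+\log(t_+/t_-)$. For the matrices, when $N\to\infty$, we compute the limiting distance throughout the critical window.
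\end{abstract}

\section{Introduction}

The Gaussian and Laguerre Unitary Ensembles both have Brownian dynamics. Equip the space $\cH_N$ of $N\times N$ Hermitian matrices with the norm $|H|=(\Tr H^2)^{1/2}$, and let $X$ be a standard Brownian motion in this Euclidean space. The law of $X(1)$ is $\GUE(N)$. For $M\ge N$, let $A$ be an $N\times M$ matrix of independent complex Brownian motions with $\dE|A_{ij}(t)|^2=t$. Then $Y=AA^*$ is the Laguerre process, and the law of $Y(1)$ is $\LUE(N,M)$. Its density on positive matrices is proportional to $(\det H)^{M-N}e^{-\Tr H}$. Scalars will be identified with multiples of the identity.

Doumerc \cite{Dou} proved that, for fixed $N$,
\begin{equation}\label{old}
\Big(\frac{Y(t)-Mt}{\sqrt M}\Big)_{t\ge0}\ \underset{M\to\infty}{\overset{d}{\longrightarrow}}\ \big(X(t^2)\big)_{t\ge0}.
\end{equation}
At a single time, much more is now known. The approximation holds in total variation when $M\gg N^3$ \cite{JL,BDER}. For real matrices this condition is known to be sharp \cite{BDER}, and the limiting distance for $M\asymp N^3$ has been computed \cite{RR}.

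We obtain the corresponding theory for the process. If (\ref{old}) is observed at $n$ times, the one-time result can be applied to the $nN\times nN$ Gram matrix of the increments of $A$, which gives the sufficient condition $M\gg n^3N^3$. We show that the exact condition is $M\gg nN^3$, wherever the times are placed, and we find the limiting distance as $N\to\infty$.

At one time, unitary invariance makes the distance between the matrices equal to the distance between their spectra. This fails for the process: the matrices, their eigenvalues and the singular values of $A$ have three different thresholds. For the times $1/n,2/n,\dots,1$ with $n\ge2$, the conditions are respectively
\[
M\gg nN^3,\qquad M\gg nN^2+N^3\log n,\qquad M\gg N^3\log n .
\]
The singular values can even be observed continuously on a compact subinterval of $(0,\infty)$.

Section \ref{clt} contains the statements and a comparison with earlier work. Section \ref{rep} applies them to representations of eigenvalues by Brownian functionals. The proofs of the theorems are in Section \ref{proofs}.

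\section{The central-limit theorem in total variation}\label{clt}

Let $\mu(t)$ and $\lambda(t)$ be the increasing vectors of eigenvalues of $Y(t)$ and $X(t)$. Write $\TV$ for the total variation distance between laws, with values in $[0,1]$. For a set of times $T\subset(0,\infty)$, define
\begin{align*}
\dm&=\TV\Big(\Big(\frac{Y(t)-Mt}{\sqrt M}\Big)_{t\in T},\ \big(X(t^2)\big)_{t\in T}\Big),\\
\de&=\TV\Big(\Big(\frac{\mu(t)-Mt}{\sqrt M}\Big)_{t\in T},\ \big(\lambda(t^2)\big)_{t\in T}\Big),\\
\ds&=\TV\Big(\Big(2\sqrt t\,\big(\sqrt{\mu(t)}-\sqrt{Mt}\,\big)\Big)_{t\in T},\ \big(\lambda(t^2)\big)_{t\in T}\Big),
\end{align*}
where operations on vectors are coordinatewise. For $T=\{t_1<\dots<t_n\}$, set $t_0=0$ and
\[
L=\sum_{k=1}^n\frac{t_k-t_{k-1}}{t_k},\qquad
K=\frac13\sum_{k=1}^n\Big(1-2\Big(\frac{t_{k-1}}{t_{k-1}+t_k}\Big)^3\Big).
\]
Note that $1\le L\le\min\big(n,1+\log(t_n/t_1)\big)$ and $n/4\le K\le n/3$.

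\begin{defi}\label{def}
A distance $d=d(N,M,T)$ has \emph{threshold} $\Theta=\Theta(N,T)$ if both of the following hold.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that $d\le C\sqrt{\Theta/M}$ for all $M\ge N\ge1$ and all $T$.
\item[(ii)] Along any sequence of triples $(N,M,T)$ with $M\ge N$ and $M\to\infty$, the convergence $d\to0$ implies $\Theta/M\to0$, and $\Theta/M\to\infty$ implies $d\to1$.
\end{enumerate}
\end{defi}

The first result concerns the matrices.

\begin{thm}\label{mat}
For finite sets $T$, the distance $\dm$ has threshold $nN^3$. Moreover,
\begin{equation}\label{profile}
\lim_{N\to\infty}\ \sup_{M\ge N,\ T\text{ finite}}\ \Big|\dm-\erf\Big(\sqrt{\frac{KN^3}{8M}}\Big)\Big|=0,
\end{equation}
where $\erf(r)=\frac2{\sqrt\pi}\int_0^re^{-v^2}dv$.
\end{thm}

\begin{rem}
If $T$ is an interval of positive length, then $\dm=\de=1$ for all $M$ and $N$. Indeed, the quadratic variation of $\Tr Y(t)/\sqrt M$ has derivative $2\Tr Y(t)/M$, whereas that of $\Tr X(t^2)$ has derivative $2Nt$.
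\end{rem}

Taking square roots of the eigenvalues removes this obstruction.

\begin{thm}\label{sv}
The distance $\ds$ has threshold $LN^3$. This holds for finite sets $T$, and also for intervals $T=[t_-,t_+]\subset(0,\infty)$ with $L=1+\log(t_+/t_-)$.
\end{thm}

The eigenvalues themselves lie between these two cases.

\begin{thm}\label{eig}
For finite sets $T$, the distance $\de$ has threshold $nN^2+LN^3$.
\end{thm}

We do not compute the analogue of (\ref{profile}) for $\ds$ or $\de$.

Here are the ideas of the proofs. For Theorem \ref{mat}, each transition of the sampled process is a linear image of one $\LUE(2N,M)$ matrix. This gives an explicit likelihood ratio on a larger space, which we project back by Gaussian calculus. Theorem \ref{sv} rests on Girsanov's theorem. For Theorem \ref{eig} we must measure how the sampled Dyson process reacts to the map $v\mapsto v+v^2/(4\sqrt M)$. By total positivity, the Hessian of its negative log-density is a weighted graph Laplacian plus a positive diagonal matrix. This bounds the cost of the nonlinear map by that of a dilation. The convexity that it implies gives the lower bound.

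Let us compare with the literature. For $n=1$, Theorem \ref{mat} is the complex form of results of Jiang and Li \cite{JL}, Bubeck, Ding, Eldan and R\'acz \cite{BDER}, R\'acz and Richey \cite{RR}, and Meyer \cite{Mey}, the last of whom gives the non-asymptotic bound. These are the closest earlier works. Other one-time extensions treat log-concave entries \cite{BG}, corrected approximations for $M\ll N^3$ \cite{CW}, and subsets of the entries \cite{BBH}. A functional limit theorem for other Wishart-type processes, in the sense of weak convergence, is in \cite{BD}. We know of no earlier total variation threshold for (\ref{old}) with a growing number of times or on path space.

Several ingredients are borrowed. The cubic test statistic comes from \cite{BDER}. The chain rule for entropy is applied to Wishart matrices, along the rows, in \cite{BG}. The square-root coordinates are classical; see \cite{CA}. Our displacement of a drift in Lemma \ref{entropy} is in the spirit of coupling by change of measure \cite{ATW}. Log-concavity for non-colliding Brownian motions was proved in \cite{BKM,Wu}. The signs in Lemma \ref{lap} are an infinitesimal form of the log-supermodularity of totally positive minors; see \cite{Kar,KT}. The midpoint argument in Lemma \ref{deform} is modelled on the transport proof of the Pr\'ekopa--Leindler inequality.

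\section{Consequences for representations of eigenvalues}\label{rep}

O'Connell and Yor \cite{OY} constructed an explicit path transformation $\Gamma^{(N)}$, made of iterated suprema and infima, with the following property: if $B$ is a standard Brownian motion in $\dR^N$, then the process $\Gamma^{(N)}(B)$ has the law of $\lambda$. The question of a representation for the Laguerre eigenvalue process is raised in \cite{Dou}. For large $M$, Theorem \ref{sv} gives one that is exact outside an event of small probability.

\begin{cor}
Let $M\ge N$, $0<t_-<t_+$ and $L=1+\log(t_+/t_-)$. One can couple $Y$ and $B$ so that, with probability at least $1-C\sqrt{LN^3/M}$,
\begin{equation}\label{repr}
\sqrt{\mu_i(t)}=\sqrt{Mt}+\frac{\Gamma_i^{(N)}(B)(t^2)}{2\sqrt t}\qquad\text{for all }i\le N\text{ and }t\in[t_-,t_+].
\end{equation}
If $M\to\infty$ and $LN^3/M\to\infty$, the probability of (\ref{repr}) tends to $0$ under every coupling.
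\end{cor}

\begin{proof}
Take a maximal coupling of the two processes in the definition of $\ds$. Then sample $Y$ and $B$ from their conditional laws given these processes. Identity (\ref{repr}) has probability $1-\ds$, and no coupling does better.
\end{proof}

By \cite{OY} and the symmetry $X\mapsto-X$, the process $\lambda_N$ has the law of the last-passage process
\[
\Omega(t)=\sup_{0=s_0\le\dots\le s_N=t}\ \sum_{i=1}^N\big(B_i(s_i)-B_i(s_{i-1})\big).
\]
So there is also a coupling under which $\mu_N(t)=\big(\sqrt{Mt}+\Omega(t^2)/(2\sqrt t)\big)^2$ on all of $[t_-,t_+]$, with the same lower bound on the probability. We do not claim that this bound is sharp for the largest eigenvalue alone.

\section{Proofs}\label{proofs}

\subsection{Notation and a first lower bound}

The letters $C,c$ denote positive absolute constants, $\|\cdot\|$ is the operator norm, and $\Ent(\cdot|\cdot)$ is relative entropy. Put $\eps=M^{-1/2}$ and
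\[
a(u)=e^{-u/2}A(e^u),\qquad Z(u)=\eps\big(a(u)a(u)^*-M\big),\qquad G(u)=e^{-u}X(e^{2u}).
\]
The processes $a$ and $G$ are stationary Ornstein--Uhlenbeck processes, with correlations $e^{-|u-v|/2}$ and $e^{-|u-v|}$. Let $s(u)$ be the increasing vector of singular values of $a(u)$, and put $x=2(s-\sqrt M)$. Let $y(u)$ and $z(u)$ be the increasing vectors of eigenvalues of $Z(u)$ and $G(u)$. Then
\begin{equation}\label{xy}
y_i=x_i+\eps x_i^2/4 .
\end{equation}

Unless stated otherwise, $T$ is finite. Set
\[
u_k=\log t_k,\qquad \rho_k=t_{k-1}/t_k,\qquad \delta_k=1-\rho_k,\qquad \eta_k=\sqrt{1-\rho_k^2},
\]
so that $\rho_1=0$ and $L=\sum\delta_k$. Let $\nu_x,\nu_y,\nu_z$ be the laws of $x,y,z$ sampled at $u_1,\dots,u_n$. Dividing the observation at time $t$ by $t$ gives
\[
\dm=\TV\big((Z(u_k))_k,(G(u_k))_k\big),\qquad \de=\TV(\nu_y,\nu_z),\qquad \ds=\TV(\nu_x,\nu_z).
\]

We use two classical facts. First, if $R=\|G(u)\|$ or $R=\max_i|x_i(u)|$, then
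\begin{equation}\label{tail}
\dP(R>C\sqrt N+r)\le2e^{-cr^2},\qquad r\ge0
\end{equation}
(see \cite[Chapter 4]{Ver}; the net argument is the same in the complex case). Second, if $Y\sim\LUE(d,M)$ and $m=M-d\ge2$, then (see \cite{TV})
\begin{equation}\label{inv}
\dE\Tr Y^{-1}=\frac dm,\qquad \dE\Tr Y^{-2}=\frac{dM}{m(m^2-1)}.
\end{equation}

\begin{lem}\label{lower}
For all $M\ge N$, each of $\dm,\de,\ds$ is at least $1-(1+cLN^3/M)^{-1}$.
\end{lem}

\begin{proof}
Suppose that the means of a statistic under two laws differ by $r$, and that its two variances have sum $v$. Centre it at the midpoint of the means. The Cauchy--Schwarz inequality gives $r^2\le(v+r^2/2)\cdot2\TV$, that is, $\TV\ge r^2/(r^2+2v)$. Since $\dm\ge\de$, it suffices to find statistics with $r^2/v\ge cLN^3/M$ for $\de$ and $\ds$.

Select $u_1$, and then repeatedly select the first $u_k$ that exceeds the last selected time by at least $1$. Since $\delta_k\le\min(1,u_k-u_{k-1})$, the number $J$ of selected times is at least $L/2$. We sum a function $F$ of the spectrum over these times. By Mehler's formula, the correlation between two terms is at most $e^{-|u-u'|/2}$. So the sum has variance at most $CJ\Var F$.

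For $\de$, let $F$ be the sum of the cubes. Under the Gaussian law, its mean is $0$ and its variance is $12N^3+3N$. If $\xi$ is a column of $a$, then
\[
\dE\Tr Z^3=\eps\,\dE\Tr(\xi\xi^*-1)^3=\eps(N^3+N).
\]
The Gaussian Poincar\'e inequality and (\ref{tail}) give
\[
\Var\Tr Z^3\le CN\eps^2\,\dE\big[\|Z\|^4\|a\|^2\big]\le CN^3.
\]
Thus $r^2/v\ge cJN^3/M$.

For $\ds$, let $F$ be the sum of the coordinates. Its variance is at most $CN$ under both laws, again by the Poincar\'e inequality. Its Gaussian mean is $0$, while $\dE\sum x_i=-\eps\dE|x|^2/4$ by (\ref{xy}). Finally,
\[
N^2=\dE|y|^2\le\big(\dE|x|^2\big)^{1/2}\Big(\dE\sum_ix_i^2(1+\eps x_i/4)^4\Big)^{1/2}\le CN\big(\dE|x|^2\big)^{1/2}.
\]
So $\dE|x|^2\ge cN^2$, and again $r^2/v\ge cJN^3/M$.
\end{proof}

\subsection{The matrices}

\begin{proof}[Proof of Theorem \ref{mat}]
In Steps 1--5 we assume $M\ge4N$. The upper bound is trivial otherwise.

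\medskip\noindent\emph{Step 1: one matrix.}
Let $d\in\{N,2N\}$, $m=M-d$ and $Y\sim\LUE(d,M)$. The density of $H=\eps(Y-M)$ with respect to $\GUE(d)$ is
\[
f_d(H)=\mathrm{const}\cdot\det(1+\eps H)^m\exp\big(-\eps^{-1}\Tr H+\tfrac12\Tr H^2\big)\,\mathbf 1_{1+\eps H>0}.
\]
We have $\nabla\log f_d=\sqrt M(mY^{-1}-1)+H$, and $\sqrt{f_d}$ is locally Lipschitz. By the Gaussian logarithmic Sobolev inequality and (\ref{inv}),
\begin{equation}\label{onetime}
0\le\dE\log f_d(H)\le\frac12\dE|\nabla\log f_d(H)|^2=\frac{d(md^2+m+2d)}{2(m^2-1)}\le\frac{CN^3}{M}.
\end{equation}

\medskip\noindent\emph{Step 2: an enlarged chain.}
Write $a_k=a(u_k)=\sqrt{\rho_k}\,a_{k-1}+\sqrt{\delta_k}\,\xi_k$, where $a_0,\xi_1,\dots,\xi_n$ are independent standard complex Gaussian $N\times M$ matrices. The matrix $a_0$ is auxiliary, since $\rho_1=0$. Put
\[
Z_k=\eps(a_ka_k^*-M),\quad P_k=\eps\,\xi_ka_{k-1}^*,\quad W_k=\eps(\xi_k\xi_k^*-M),\quad
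S_k=\begin{pmatrix}Z_{k-1}&P_k^*\\P_k&W_k\end{pmatrix}.
\]
Then $S_k$ has density $f_{2N}$ with respect to $\GUE(2N)$, and
\begin{equation}\label{rec}
Z_k=\rho_kZ_{k-1}+\sqrt{\rho_k\delta_k}\,(P_k+P_k^*)+\delta_kW_k .
\end{equation}

Let $\dP$ be the law of $\omega=(Z_0,P_1,W_1,\dots,P_n,W_n)$. Let $\dQ$ be the law under which these matrices are independent, $Z_0$ and the $W_k$ are $\GUE(N)$, and the $P_k$ have independent standard complex Gaussian entries. Under $\dQ$, define $Z_k$ by (\ref{rec}). Since $2\rho_k\delta_k+\delta_k^2=\eta_k^2$, the sequence $(Z_k)_{k\ge1}$ then has the law of $(G(u_k))_k$, and each $S_k$ is $\GUE(2N)$.

The law of $\xi_k$ is invariant under right multiplication by unitary matrices. So under $\dP$, the conditional law of $(P_k,W_k)$ given the past depends only on $Z_{k-1}$. Hence, with $0/0=0$,
\[
\Lambda:=\frac{d\dP}{d\dQ}=f_N(Z_0)\prod_{k=1}^n\frac{f_{2N}(S_k)}{f_N(Z_{k-1})}.
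\]
By (\ref{onetime}),
\begin{equation}\label{entmat}
\Ent(\dP|\dQ)\le CnN^3/M.
\end{equation}
Pinsker's inequality now gives part (i) of Definition \ref{def}. Moreover, with $\cG=\sigma(Z_1,\dots,Z_n)$,
\begin{equation}\label{dm}
\dm=\tfrac12\,\dE_\dQ\big|\dE_\dQ[\Lambda|\cG]-1\big|.
\end{equation}

In Steps 3--5 we work under $\dQ$, along a sequence for which $N\to\infty$ and $nN^3/M$ is bounded.

\medskip\noindent\emph{Step 3: expansion of $\Lambda$.}
Let $p_d(H)=\frac13\Tr H^3-d\Tr H$. This is the component of $\frac13\Tr H^3$ in the third Wiener chaos of $\GUE(d)$, and its variance is $(d^3+d)/3$. For $\|H\|\le\sqrt M/2$,
\[
\log f_d(H)=\mathrm{const}+\eps p_d(H)+\Tr r_d(H),\qquad r_d'(v)=\eps^2\,\frac{v(d-v^2)}{1+\eps v}.
\]
Extend $r_d$ continuously by constants outside $[-\sqrt M/2,\sqrt M/2]$. By the Poincar\'e inequality, the standard deviation of $\Tr r_d(H)$ under $\GUE(d)$ is at most $C\eps^2N^2$. The $2n+1$ remainders in $\log\Lambda$ therefore have total standard deviation at most $CnN^2/M$, which tends to $0$. Also, $\max_k\|S_k\|\le\sqrt M/2$ outside an event of probability at most $2ne^{-cM}\to0$. So for some deterministic numbers $\ell_N$,
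\begin{equation}\label{lan}
\log\Lambda-h-\ell_N\to0\quad\text{in probability},\qquad h=\eps p_N(Z_0)+\eps\sum_{k=1}^nh_k,
\end{equation}
where
\begin{align*}
h_k&=p_{2N}(S_k)-p_N(Z_{k-1})\\
&=\Tr Z_{k-1}(P_k^*P_k-N)+\Tr W_k(P_kP_k^*-N)+p_N(W_k).
\end{align*}
The variable $h$ belongs to the third chaos of $\omega$.

The $\sigma$-field $\cG$ is generated by the independent $\GUE(N)$ matrices $V_k=(Z_k-\rho_kZ_{k-1})/\eta_k$. Put $\alpha_k=\sqrt{\rho_k/(1+\rho_k)}$ and $\beta_k=\sqrt{1-2\alpha_k^2}$. Then $V_k=\alpha_k(P_k+P_k^*)+\beta_kW_k$, so
\[
\dE[P_k|\cG]=\alpha_kV_k,\qquad \dE[W_k|\cG]=\beta_kV_k,\qquad \dE[Z_0|\cG]=0.
\]
The conditional expectation of a Wick product of Gaussian variables is the Wick product of their conditional expectations. Thus
\[
h':=\dE[h|\cG]=\eps\sum_{k=1}^n\Big(\alpha_k^2\Tr Z_{k-1}(V_k^2-N)+(3\alpha_k^2\beta_k+\beta_k^3)\,p_N(V_k)\Big).
\]
All these terms are orthogonal, and $\dE|V_k^2-N|^2=N^3+N$. Since
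\[
\alpha^4+\tfrac13(1-2\alpha^2)(1+\alpha^2)^2=\tfrac13(1-2\alpha^6),
\]
we obtain
\begin{equation}\label{var}
\Var h'=K(N^3+N)/M.
\end{equation}
The $h_k$ are martingale differences, so $\Var h\le CnN^3/M$. Put $h''=h-h'$. Passing to a subsequence, assume $\Var h'\to\sigma^2$ and $\Var h''\to\tau^2$.

\medskip\noindent\emph{Step 4: asymptotic normality.}
For an element $F$ of the third chaos of a standard Gaussian vector, let $\|F\|_*=\sup_{|e|=1}\|\partial_eF\|_{L^2}$. If $\mathsf f$ is the symmetric kernel of $F$, then $\|F\|_*$ is $3\sqrt2$ times the operator norm of $e\mapsto\langle\mathsf f,e\rangle$. Therefore the contractions of $\mathsf f$ satisfy
\[
|\mathsf f\otimes_1\mathsf f|=|\mathsf f\otimes_2\mathsf f|\le\|F\|_*\|F\|_{L^2}.
\]
The theorem of Nualart and Peccati \cite{NP} says that a sequence in a fixed chaos, with convergent variances and with all nontrivial contractions tending to $0$, is asymptotically normal. It thus applies when the variances converge and $\|F\|_*\to0$.

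Let us bound $\|h\|_*$. A unit vector $e$ induces variations $\dot S_k$ and $\dot Z_k$ of norm at most $1$, because $S_k$ and $Z_k$ are linear in $\omega$ and are standard Gaussian. Under $\GUE(d)$, the derivative $\Tr\dot H(H^2-d)$ of $p_d$ is centred. Its variance is at most $Cd|\dot H|^2$ by the Poincar\'e inequality. The conditional mean of $S_k^2-2N$ given the past is $\diag(Z_{k-1}^2-N,0)$, so the $\partial_eh_k$ are martingale differences. Hence
\[
\|h\|_*^2\le CnN/M\to0.
\]
If $\Pi$ is the orthogonal projection onto the subspace that generates $\cG$, then $\partial_eh'=\dE[\partial_{\Pi e}h|\cG]$. So $\|h'\|_*$ and $\|h''\|_*$ also tend to $0$.

Fix $j\ge1$. Form $j$ copies of $\omega$ by keeping $\Pi\omega$ and resampling the orthogonal component independently. Let $h''_i$ and $\Lambda_i$ be the resulting copies of $h''$ and $\Lambda$. The variables $h',h''_1,\dots,h''_j$ are orthogonal, and the criterion above applies to each of their linear combinations. They therefore converge jointly to independent centred normal variables $\zeta_0,\zeta_1,\dots,\zeta_j$, with variances $\sigma^2,\tau^2,\dots,\tau^2$.

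\medskip\noindent\emph{Step 5: the critical window.}
By (\ref{entmat}), the variables $\Lambda$ are uniformly integrable. They have mean $1$, so (\ref{lan}) forces $\ell_N\to-(\sigma^2+\tau^2)/2$. Consequently
\[
\dE\Big|\frac1j\sum_{i=1}^j\Lambda_i-1\Big|\longrightarrow
\dE\Big|e^{\zeta_0-\sigma^2/2}\,\frac1j\sum_{i=1}^je^{\zeta_i-\tau^2/2}-1\Big|.
\]
The $\Lambda_i$ are independent given $\cG$. Truncation at any level $r$ gives
\[
\dE\Big|\frac1j\sum_{i=1}^j\Lambda_i-\dE[\Lambda|\cG]\Big|\le\frac r{\sqrt j}+2\,\dE[\Lambda;\Lambda>r].
\]
So the left side tends to $0$ as $j\to\infty$, uniformly along the sequence. By (\ref{dm}) and the law of large numbers,
\[
\dm\longrightarrow\tfrac12\dE\big|e^{\zeta_0-\sigma^2/2}-1\big|=\erf(\sigma/\sqrt8).
\]
By (\ref{var}), $\sigma^2=\lim KN^3/M$.

\medskip\noindent\emph{Step 6: conclusion.}
By extraction of subsequences, (\ref{profile}) will follow if we show that $\dm\to1$ when $N\to\infty$ and $nN^3/M\to\infty$. If $N^3/M\to\infty$, this is Lemma \ref{lower}. If $N^3/M$ is bounded, fix $r>0$ and keep only the first $\lceil rM/N^3\rceil$ times. This does not increase $\dm$, so Step 5 gives $\liminf\dm\ge\erf(\sqrt{r/32})$. Now let $r\to\infty$.

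Part (ii) of Definition \ref{def} follows from (\ref{profile}) along subsequences with $N\to\infty$. Along subsequences with $N$ bounded, it follows from $\dm\ge\de$ and Theorem \ref{eig}, whose proof below does not use Theorem \ref{mat}.
\end{proof}

\subsection{The singular values}

Let $\cW=\{z\in\dR^N:z_1<\dots<z_N\}$ and $\Delta(z)=\prod_{i<j}(z_j-z_i)$. Put $b=\nabla\log\Delta$, so that $b_i(z)=\sum_{j\ne i}(z_i-z_j)^{-1}$.

\begin{lem}\label{entropy}
If $M\ge4N$, then $\Ent(\nu_x|\nu_z)\le CLN^3/M$.
\end{lem}

\begin{proof}
Write $s_i=\sqrt M+x_i/2$. The law of $x(u)$ has density
\[
f(x)=\mathrm{const}\cdot\prod_{i,j=1}^N(s_i+s_j)\prod_{i=1}^Ns_i^{2(M-N)}e^{-s_i^2+x_i^2/2}\,\mathbf 1_{s_i>0}
\]
with respect to the law of $z(u)$. We have
\[
\partial_i\log f=\frac{x_i^2/4-N}{s_i}+\sum_{j=1}^N\frac1{s_i+s_j},\qquad\text{so}\qquad|\partial_i\log f|\le\frac{x_i^2/4+N}{s_i}.
\]
By the Cauchy--Schwarz inequality, (\ref{tail}) and (\ref{inv}),
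\[
I:=\dE|\nabla\log f(x(u))|^2\le CN^2\big(N\,\dE\Tr(aa^*)^{-2}\big)^{1/2}\le CN^3/M .
\]

For $t>0$ the $\mu_i(t)$ remain positive and distinct, and they solve \cite{KO}
\[
d\mu_i=\sqrt{2\mu_i}\,dB_i+\Big(M+\sum_{j\ne i}\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Big)dt .
\]
It\^o's formula gives, with another Brownian motion $B$,
\begin{equation}\label{sde}
dx=\sqrt2\,dB+\big(2b(x)-x+\nabla\log f(x)\big)du .
\end{equation}

We lift this equation to matrices. View $f$ as a smooth unitarily invariant function on $\{H\in\cH_N:H>-2\sqrt M\}$. Let $\mathbf B$ be a standard Brownian motion in $\cH_N$, and solve
\[
dH=\sqrt2\,d\mathbf B+(-H+D_u)\,du,\qquad D_u=\nabla\log f(H(u)),
\]
starting at time $u_1$ from the law $f\cdot\GUE(N)$. In an eigenbasis of $H$, the matrix $D_u$ is diagonal with entries $\partial_i\log f$. Dyson's computation therefore shows that the eigenvalues of $H$ solve (\ref{sde}) until they collide or leave the domain. The coefficients of (\ref{sde}) are locally Lipschitz, and $x$ neither collides nor leaves the domain. So $H$ is a Markov process defined for all $u\ge u_1$, and its spectrum is a copy of $x$. In particular, $\dE|D_u|^2=I$.

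It suffices to bound the entropy of $(H(u_k))_k$ with respect to $(G(u_k))_k$. We use the chain rule. The first term is at most $I/2$ by the logarithmic Sobolev inequality. For the $k$-th term, translate $[u_{k-1},u_k]$ to $[0,\ell]$ and write
\begin{equation}\label{duhamel}
H(\ell)=e^{-\ell}H(0)+\int_0^\ell e^{u-\ell}\big(\sqrt2\,d\mathbf B_u+D_u\,du\big).
\end{equation}
F\"ollmer's inequality \cite[Proposition 1]{Leh} states that, for an adapted drift $\theta$, the law of $\mathbf B+\int\theta_u\,du$ has entropy at most $\frac12\dE\int|\theta_u|^2du$ with respect to Wiener measure. Applied conditionally on $H(0)$, it bounds the $k$-th term by $\ell I/4$.

If $\ell>1$, we first replace $D$ by the adapted process
\[
\tilde D_u=\mathbf 1_{u>\ell-1}\Big(D_u+\int_0^{\ell-1}e^{v-u}D_v\,dv\Big).
\]
This does not change the value of (\ref{duhamel}), and $\dE|\tilde D_u|^2\le4I$. The $k$-th term is then at most $I$. In both cases it is at most $I\min(\ell,1)\le2\delta_kI$. Summing over $k$ proves the lemma.
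\end{proof}

\begin{proof}[Proof of Theorem \ref{sv}]
For finite $T$, part (i) of Definition \ref{def} follows from Lemma \ref{entropy} and Pinsker's inequality, and is trivial if $M<4N$. Part (ii) follows from Lemma \ref{lower}. For an interval, $\ds$ is the supremum of its values on finite subsets, because cylinder sets generate the Borel $\sigma$-field of path space. The supremum of $L$ over these subsets is $1+\log(t_+/t_-)$. Both bounds pass to the supremum.
\end{proof}

\subsection{The eigenvalues}

We begin with the density of $\nu_z$. For $k\ge2$, put $c_k=\rho_k/\eta_k^2$ and
\[
\Phi_k(z,z')=\log\det\big[e^{-c_k(z_i-z'_j)^2/2}\big]_{i,j\le N},\qquad z,z'\in\cW .
\]
The Harish-Chandra--Itzykson--Zuber formula reads
\begin{equation}\label{hciz}
e^{\Phi_k(z,z')}=\mathrm{const}\cdot\Delta(z)\Delta(z')\int_{U(N)}e^{-c_k|\diag z-U(\diag z')U^*|^2/2}\,dU .
\end{equation}
Set $\rho_{n+1}=0$ and
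\[
m_k=\frac1{1+\rho_k}-\frac{\rho_{k+1}}{1+\rho_{k+1}}>0,\qquad\text{so that}\qquad\sum_{k=1}^nm_k=\sum_{k=1}^n\frac{\delta_k}{1+\rho_k}\le L.
\]
The matrices $G_k=G(u_k)$ have joint density proportional to
\[
\exp\Big(-\frac12\sum_{k=2}^nc_k|G_k-G_{k-1}|^2-\frac12\sum_{k=1}^nm_k|G_k|^2\Big).
\]
Integrating out the eigenvectors shows that $\nu_z$ has density $e^{-\Psi}$ on $\cW^n$, where
\begin{equation}\label{psi}
\Psi=-\log\Delta(z^1)-\log\Delta(z^n)-\sum_{k=2}^n\Phi_k(z^{k-1},z^k)+\frac12\sum_{k=1}^nm_k|z^k|^2+\mathrm{const}.
\end{equation}
In the next two lemmas we fix $k\ge2$ and omit it from $\Phi,\rho,\delta,\eta$. The indices $\alpha,\beta$ run over the $2N$ coordinates of $(z,z')$.

\begin{lem}\label{lap}
On $\cW^2$ we have $\partial_\alpha\partial_\beta\Phi\ge0$ for $\alpha\ne\beta$, and
\[
-\Hess\Phi(v,v)=\sum_{\alpha<\beta}(\partial_\alpha\partial_\beta\Phi)\,(v_\alpha-v_\beta)^2,\qquad v\in\dR^{2N}.
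\]
In particular, $\Psi$ is convex.
\end{lem}

\begin{proof}
The function $\Phi$ is invariant under a common translation of all coordinates. So the rows of its Hessian sum to zero, which gives the identity.

The mixed derivatives of $\Phi$ are those of $\log\cK$, where $\cK=\det[e^{c_kz_iz'_j}]$. Determinants of this kernel at increasing points are positive, whatever their size \cite{Kar}. Letting adjacent points merge, we see that they remain non-negative when a row is immediately followed by its derivative, and likewise for columns.

Insert the derivative of row $i$ after row $i$, and the derivative of column $j$ after column $j$. Call the resulting determinant $\cK^+\ge0$. Let $\cK^->0$ be the minor of $\cK$ without row $i$ and column $j$. The Desnanot--Jacobi identity gives
\[
\cK\,\partial_{z_i}\partial_{z'_j}\cK-\partial_{z_i}\cK\,\partial_{z'_j}\cK=\cK^+\cK^-\ge0.
\]
For $i<j$, give the labels $1,2,3,4$ to row $i$, its derivative, row $j$ and its derivative. Let $[pq]\ge0$ be the determinant formed by the rows labelled $p,q$ and the other $N-2$ rows, in their natural order. The three-term Pl\"ucker relation gives
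\[
\cK\,\partial_{z_i}\partial_{z_j}\cK-\partial_{z_i}\cK\,\partial_{z_j}\cK=[13][24]-[23][14]=[12][34]\ge0.
\]
Two coordinates of $z'$ are treated in the same way. Thus $\Phi$ is concave, and every term of (\ref{psi}) is convex.
\end{proof}

Next we estimate this quadratic form in the direction of a dilation.

\begin{lem}\label{dilation}
Let $\zeta=(z(u_{k-1}),z(u_k))$, $R=\max_\alpha|\zeta_\alpha|$, and
\[
q=\sum_{\alpha<\beta}\partial_\alpha\partial_\beta\Phi(\zeta)\,(\zeta_\alpha-\zeta_\beta)^2.
\]
Then $\dE[R^2q]\le C(N^2+\delta N^3)$.
\end{lem}

\begin{proof}
Let $\cA=c_k|G_k-G_{k-1}|^2/2$. It has the law of $\kappa\chi^2_{N^2}$, with $\kappa=\rho/(1+\rho)$. Given $\zeta$, the relative rotation of the two matrices has density proportional to the integrand in (\ref{hciz}). By Lemma \ref{lap}, $q$ is minus the second derivative of $r\mapsto\Phi(r\zeta)$ at $r=1$. Hence (\ref{hciz}) gives
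\begin{equation}\label{q}
0\le q=N(N-1)+2\,\dE[\cA|\zeta]-4\Var(\cA|\zeta).
\end{equation}
It follows that $\dE q^2\le CN^4$. Taking expectations in (\ref{q}) and using $1+2\kappa-8\kappa^2=(1-2\kappa)(1+4\kappa)\le3\delta$, we also get
\[
\dE q\le3\delta N^2+4\Var\dE[\cA|\zeta].
\]

Write $G_k=\rho G_{k-1}+\eta V$, where $V\sim\GUE(N)$ is independent of $G_{k-1}$. Then
\begin{equation}\label{A}
\cA=\frac\rho2|V|^2-\frac{\rho\delta}\eta\Tr VG_{k-1}+\frac{\rho\delta}{2(1+\rho)}|G_{k-1}|^2 .
\end{equation}
The last two terms have variance at most $\delta N^2$ each.

To treat the first term, condition on $G_{k-1}$. By unitary invariance we may assume $G_{k-1}=\diag z$. Let $F$ be a smooth compactly supported function on $\cW$, viewed as a unitarily invariant function on $\cH_N$. The function $\bar F(H)=\dE F(H+\eta V)$ is also invariant. By the formula for the radial part of the Laplacian of $\cH_N$, at the point $H=\rho\diag z$ we have
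\[
\Lap\bar F=\sum_i\partial_{H_{ii}}^2\bar F+\frac2\rho\sum_ib_i(z)\,\partial_{H_{ii}}\bar F .
\]
Multiply by $\eta^2$ and integrate by parts in $V$ on both sides. Since $F$ is arbitrary, we obtain
\[
\dE\big[|V|^2-N^2\,\big|\,\zeta\big]=\dE\Big[\sum_i(V_{ii}^2-1)+\frac{2\eta}\rho\sum_ib_i(z)V_{ii}\,\Big|\,\zeta\Big].
\]
The second moment of the right side is at most $2N+4\eta^2\rho^{-2}\dE|b(z)|^2$. The polynomial $\Delta$ is harmonic and homogeneous of degree $N(N-1)/2$, so integration by parts gives
\[
\dE|b(z)|^2=\frac{\int|\nabla\Delta|^2e^{-|z|^2/2}dz}{\int\Delta^2e^{-|z|^2/2}dz}=\frac{N(N-1)}2 .
\]
Since $\eta^2\le2\delta$, (\ref{A}) yields $\Var\dE[\cA|\zeta]\le C(N+\delta N^2)$. Thus $\dE q\le C(N+\delta N^2)$.

Finally, by (\ref{tail}),
\[
\dE[R^2q]\le CN\,\dE q+\big(\dE[R^4;R^2>CN]\,\dE q^2\big)^{1/2}\le CN\,\dE q+CN^3e^{-cN}.\qedhere
\]
\end{proof}

We now extend the map (\ref{xy}) to a diffeomorphism of $\dR$. Fix a smooth even convex function $\gamma$ with $\gamma(v)=v^2/4$ on $[-1,1]$ and $\gamma'=3/4$ on $[2,\infty)$. Put $g(v)=\gamma(\eps v)/\eps$. Then
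\begin{equation}\label{g}
\tfrac12\min(\eps|v|,1)\le|g'(v)|\le\min(\eps|v|,\tfrac34),\qquad|g(v)g''(v)|\le C\eps|v| .
\end{equation}
For $0\le\theta\le1$, let $\varphi_\theta(v)=v+\theta g(v)$, and write $\varphi=\varphi_1$. Applied to each coordinate, these maps are diffeomorphisms of $\cW^n$. We write $\varphi\nu$ for the image of a measure $\nu$.

\begin{lem}\label{deform}
We have $\TV(\nu_z,\varphi\nu_z)\le C\sqrt{(nN^2+LN^3)/M}$. If $M\ge N^2$, then also
\begin{equation}\label{aff}
\int\sqrt{d\nu_z\,d(\varphi\nu_z)}\le\dE\exp\Big(-c\,\frac{nN^2}M\min\Big(\frac{\chi^2_{N^2}}{N^2},1\Big)\Big).
\end{equation}
\end{lem}

\begin{proof}
Here $z=(z^1,\dots,z^n)$ has law $\nu_z$, and $\alpha$ runs over its $nN$ coordinates. Let $w:\dR\to\dR$ be smooth, with derivatives of polynomial growth. Put
\[
\bw=(w(z_\alpha))_\alpha,\qquad \sigma_w=\bw\cdot\nabla\Psi-\sum_\alpha w'(z_\alpha).
\]
By (\ref{hciz}), the function $\Psi+2\sum_k\log\Delta(z^k)$ is smooth on $\dR^{nN}$, with derivatives of polynomial growth. Also, $\bw\cdot\nabla\log\Delta(z^k)$ is a sum of divided differences of $w$. So $\sigma_w$ is smooth on $\dR^{nN}$, with derivatives of polynomial growth.

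The density $e^{-\Psi}$ vanishes on the boundary of $\cW^n$ and has Gaussian decay. Hence $\dE[\sigma_wF]=\dE[\bw\cdot\nabla F]$ for every smooth $F$ with derivatives of polynomial growth. In particular, $\dE\sigma_{ww'}=0$. Direct differentiation gives
\[
\bw\cdot\nabla\sigma_w=\Hess\Psi(\bw,\bw)+\sum_\alpha w'(z_\alpha)^2+\sigma_{ww'}.
\]
Taking $F=\sigma_w$, we conclude that
\begin{equation}\label{fisher}
\dE\sigma_w^2=\dE\Big[\Hess\Psi(\bw,\bw)+\sum_\alpha w'(z_\alpha)^2\Big].
\end{equation}

Choose $w=g/(1+\theta g')$. By (\ref{g}), $w(0)=0$ and $|w'(v)|\le C\eps|v|$. Therefore
\[
|w(v)-w(v')|\le C\eps\max(|v|,|v'|)\,|v-v'|.
\]
We estimate the contributions to (\ref{fisher}) of the terms of (\ref{psi}).
\begin{itemize}
\item[--] By Lemmas \ref{lap} and \ref{dilation}, the term $-\Phi_k$ contributes at most $C\eps^2\dE[R^2q]\le C\eps^2(N^2+\delta_kN^3)$. This is where the signs of the mixed derivatives are used.
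\item[--] Each of the two terms $-\log\Delta$ contributes $\dE\sum_{i<j}\big(\frac{w(z_i)-w(z_j)}{z_i-z_j}\big)^2\le C\eps^2N^3$.
\item[--] The quadratic terms contribute at most $C\eps^2\sum_km_k\,\dE\Tr G_k^4\le C\eps^2LN^3$.
\end{itemize}
The last sum in (\ref{fisher}) has mean at most $C\eps^2nN^2$. Altogether, $\dE\sigma_w^2\le C\eps^2(nN^2+LN^3)$, uniformly in $\theta$. For smooth compactly supported $F$ with $|F|\le1$,
\[
\Big|\frac d{d\theta}\dE F(\varphi_\theta(z))\Big|=\big|\dE[\bw\cdot\nabla(F\circ\varphi_\theta)]\big|\le\dE|\sigma_w| .
\]
Integrating over $\theta$ gives the first assertion.

For the second, note that $\varphi_{1/2}(z)$ is the midpoint of $z$ and $\varphi(z)$. By convexity of $\Psi$, the left side of (\ref{aff}) equals
\[
\int e^{-\frac12\Psi(z)-\frac12\Psi(\varphi(z))}\prod_\alpha\sqrt{1+g'(z_\alpha)}\,dz
\le\int e^{-\Psi(\varphi_{1/2}(z))}\prod_\alpha\sqrt{1+g'(z_\alpha)}\,dz .
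\]
After a change of variables, the last integral is
\[
\dE\prod_\alpha\frac{\sqrt{1+v_\alpha}}{1+v_\alpha/2},\qquad v_\alpha=g'\big(\varphi_{1/2}^{-1}(z_\alpha)\big).
\]
Each factor equals $\big(1-v_\alpha^2/(2+v_\alpha)^2\big)^{1/2}$, which is at most $e^{-v_\alpha^2/16}$. Since $|\varphi_{1/2}^{-1}(v)|\ge|v|/2$, (\ref{g}) gives $v_\alpha^2\ge c\min(\eps^2z_\alpha^2,1)$. So the expectation is at most
\[
\dE\exp\Big(-c\sum_{k=1}^n\min(\eps^2|z^k|^2,1)\Big)\le\dE\exp\big(-cn\min(\eps^2\chi^2_{N^2},1)\big),
\]
by Jensen's inequality for the average over $k$. As $\eps^2N^2\le1$, this gives (\ref{aff}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{eig}]
By (\ref{xy}), $y_i=\varphi(x_i)$ whenever $|x_i|\le\sqrt M$. So for $M\ge CN$, (\ref{tail}) gives
\begin{equation}\label{cut}
\TV(\nu_y,\varphi\nu_x)\le2ne^{-cM}.
\end{equation}
Since $\TV(\varphi\nu_x,\varphi\nu_z)=\ds$, it follows that
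\begin{equation}\label{triangle}
\big|\de-\TV(\nu_z,\varphi\nu_z)\big|\le\ds+2ne^{-cM}.
\end{equation}

Let $\Theta=nN^2+LN^3$. For part (i) of Definition \ref{def}, we may assume that $\Theta/M$ is smaller than a suitable absolute constant. Then $M\ge CN$ and $ne^{-cM}\le C\sqrt{n/M}$. The bound follows from (\ref{triangle}), Theorem \ref{sv} and Lemma \ref{deform}.

For part (ii), let $M\to\infty$. Along a subsequence with $LN^3/M\to\infty$, Lemma \ref{lower} gives $\de\to1$. We may therefore assume that $LN^3/M$ is bounded, and then $N^2/M\to0$. Keep only the first $n'=\min(n,M^2)$ times. This increases neither $\de$ nor $L$, and it makes the right side of (\ref{cut}) tend to $0$. The measures below refer to this reduced set of times. We use that the laws of $\chi^2_{N^2}/N^2$, $N\ge1$, form a tight family on $(0,\infty)$.

Suppose that $\de\to0$. Then $LN^3/M\to0$ by Lemma \ref{lower}, so $\ds\to0$. By (\ref{triangle}), $\TV(\nu_z,\varphi\nu_z)\to0$. The left side of (\ref{aff}) thus tends to $1$, which forces $n'N^2/M\to0$. In particular $n'=n$ eventually, and $\Theta/M\to0$.

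Suppose instead that $\Theta/M\to\infty$. Then $n'N^2/M\to\infty$, and the right side of (\ref{aff}) tends to $0$. So there are sets $E$ with $\nu_z(E)\to1$ and $\varphi\nu_z(E)\to0$. By Lemma \ref{entropy}, the entropy $\Ent(\varphi\nu_x|\varphi\nu_z)$ is bounded, and therefore
\[
\varphi\nu_x(E)\le\frac{\Ent(\varphi\nu_x|\varphi\nu_z)+\log2}{\log\big(1/\varphi\nu_z(E)\big)}\longrightarrow0 .
\]
By (\ref{cut}), $\nu_y(E)\to0$. Hence $\de\to1$.
\end{proof}

\end{document}
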